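# Near-Minimax Quickest Detection of Time-Varying False Data Injection Attacks in Power Networks with Almost Linear Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang posed the quickest detection of false data injection attacks (FDIAs) when both the system state and the attack change arbitrarily over time. Their generalized CUSUM test has a cost exponential in the number $M$ of meters. Their relaxed test is cheap, but its delay is linear in the false alarm period. We show that in power networks low cost and near-minimax delay can be achieved together. The network may have any topology, with flow meters on any lines and injection meters at buses whose lines are metered. We construct in polynomial time a CUSUM test that uses one residual computation and $O(M^{1+\varepsilon})$ further operations per sample. For every false alarm constraint and every signal-to-noise ratio, its worst-case delay at noise level $\sigma$ is at most 22 times that of the best detector, of unlimited complexity, at noise level $C\sigma$. This holds whenever the attacker's amplitude range covers the spread of the line susceptances. The factor $C$ depends only on $\varepsilon$, that spread, and the degrees of the injection-metered buses. For planar networks we obtain linear cost and a closed-form expression for the delay.

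## I. Introduction

A control center estimates the state of a power grid from meter readings, and an adversary who alters the readings can corrupt this estimate [2]. Zhang and Wang [1] studied a demanding form of the resulting detection problem. Nothing is assumed about the evolution of the state, and the adversary may attack different meters, with different values, at every time instant.

They observed that the generalized likelihood ratio involves a search over exponentially many sets of meters. Dropping a subspace constraint led them to the relaxed generalized CUSUM (RGCUSUM) test, whose cost is linear once the residual is known. However, its increments are nonnegative. They are i.i.d. with positive finite mean both without attack and under a constant attack. By the elementary renewal theorem, its delay therefore grows linearly in the false alarm period $\gamma$, whereas the best possible growth is logarithmic.

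This leaves open the question behind [1]: can a detector of low complexity come close to the best possible delay on a large network?

### A. Summary of Results and Main Contributions

We answer this question affirmatively for networks of arbitrary topology. For each integer $p\ge1$ we construct a *path-mixture CUSUM* (PMCUSUM) test $T_P$. It uses one residual computation and $O(M^{1+1/p}\log^2(pM))$ further operations per sample, and it satisfies

$$J_\sigma(T_P)\le 22\,J^*_{Cp^4\kappa\sigma}(\gamma)\qquad\text{for every }\gamma\ge1. \tag{1}$$

Here $J_\sigma$ is Lorden's worst-case delay at noise level $\sigma$, $J^*$ is its infimum over all detectors with false alarm period at least $\gamma$, and $C$ is an absolute constant. The parameter $\kappa$, defined in (3), equals 1 for flow meters on lines of equal susceptance. There is no logarithmic loss in $M$, no additive term and no asymptotic regime.

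The main idea is to build the detector and a hard attack together. We repeatedly add cycles that overlap little with those already chosen. If this can be continued long enough, the cycles form an attack that no detector finds quickly. If it cannot, the network looks like a tree at the scale relevant for detection. This tree structure compresses the detector to almost linear size. It also shows that no attack can hide by cancelling its own contributions along the monitored paths, which is the central step (Lemma 4).

For planar networks, a simpler construction gives $O(M)$ operations, replaces $Cp^4$ by 66, and expresses the delay in closed form.

The guarantee (1) is optimality up to a constant factor in attack amplitude, as is usual in minimax signal detection. We do not claim a constant ratio of delays at the same noise level.

### B. Related Work

The attacked set is fixed over time in [4]. Rovatsos, Moustakides and Veeravalli [5] prove optimality of mixture CUSUM tests for moving anomalies. Their mixture ranges over all placements of the anomaly, of which there are exponentially many here. The relaxation approach of [1] is extended to uncertain system matrices in [6], and the cycle space of the grid is used to detect blind attacks in [7]. To our knowledge, no polynomial-time detector was known to approach the minimax delay uniformly over networks.

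Our converse uses the overlap second moment, as in [8], [9]. Passing from a second moment to a test is a tool here and is not claimed as new. Lemma 3 follows from Borell's reverse hypercontractivity [10], which was applied to testing in [11]. A closely related comparison at half amplitude appears in [12].

The packing procedure is of Frank–Wolfe type [13]. The cycle search follows Itai and Rodeh [14] and its extension to nonadditive costs by Fomin et al. [15]. Lemma 2 uses ball growing [16].

Section II states the problem, and Section III constructs the test. Section IV proves (1). Section V treats planar networks, and Section VI concludes.

## II. Problem Statement and Background

### A. Problem Statement

As in [1], the observations are

$$\mathbf x^{(t)}=\mathbf H\boldsymbol\theta^{(t)}+\mathbf a^{(t)}\,\mathbb 1\{t\ge t_a\}+\mathbf n^{(t)}\in\mathbb R^M .$$

The states $\boldsymbol\theta^{(t)}$ are arbitrary, and the $\mathbf n^{(t)}$ are i.i.d. $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Let $\mathbf P^\perp$ be the projection onto the orthogonal complement $\mathcal R^\perp(\mathbf H)$ of the column space of $\mathbf H$. At each $t\ge t_a$, the vector $\boldsymbol\mu^{(t)}=\mathbf P^\perp\mathbf a^{(t)}$ is an arbitrary element of

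$$\mathcal S=\big\{\boldsymbol\mu\in\mathcal R^\perp(\mathbf H)\setminus\{\mathbf 0\}:\ |\mu_e|\in\{0\}\cup[\rho_L,\rho_U]\text{ for every meter }e\big\}. \tag{2}$$

The matrix $\mathbf H$ is that of the DC power flow model. A flow meter $e$ on a line from bus $i$ to bus $j$ measures $b_e(\theta_i-\theta_j)$, where $b_e>0$ is the susceptance. An injection meter measures the total flow leaving its bus.

**Assumption 1.** Each bus has at most one injection meter, and every line at such a bus has a flow meter.

Let $G$ be the multigraph with one edge for each flow meter, joining the ends of its line. For each injection meter, add a new vertex carrying a loop $e$, and put $b_e=1$. After discarding isolated vertices, $G$ has $M$ edges and $n\le2M$ vertices. A loop counts both as a cycle and as a one-edge path. All other paths have distinct vertices. We assume that $G$ has a cycle, since otherwise $\mathcal S$ is empty.

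Let $b_e^-$ and $b_e^+$ be the least and greatest susceptance in the block (2-connected component) containing $e$. Let $\Delta$ be the largest number of lines at an injection-metered bus, with $\Delta=0$ if there is none. Define

$$\beta=\max_e b_e^+/b_e^-,\qquad \kappa=\max\{\beta,\sqrt{1+2\Delta}\}. \tag{3}$$

**Assumption 2.** $\rho_U\ge\beta\rho_L$. This is used only in the converse, and $\rho_U=\infty$ is allowed.

If $\boldsymbol\mu\in\mathcal S$ vanishes on all loops, then $\mathbf H^T\boldsymbol\mu=\mathbf 0$ says that $(b_e\mu_e)$ is a circulation on $G$. Conversely, every cycle $C$ gives an attack $\boldsymbol\mu_C\in\mathcal S$:

- If $C$ is not a loop, put $\mu_e=\pm\rho_Lb_e^+/b_e$ on $C$, with signs following the cycle.
- If $C$ is the loop of a bus, put $\rho_L$ on its injection meter and $-\rho_L$ on the outgoing flow of each of its lines, using one meter per line.

### B. Quickest Detection

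Stopping times $T\ge1$ may be randomized. Following Lorden [3], let

$$J_\sigma(T)=\sup\ \operatorname{ess\,sup}\ \mathbb E_{t_a}\big\{(T-t_a+1)^+\,\big|\,\mathcal F_{t_a-1}\big\},$$

where the supremum is over $t_a$, the states and the attack sequence. Let $J_\sigma^*(\gamma)$ be the infimum of $J_\sigma(T)$ over all $T$ with $\mathbb E_\infty\{T\}\ge\gamma$ for every state sequence. Both of our bounds are expressed through

$$\mathcal J_r(\gamma)=1+\frac{\ln(1+\gamma I)}{I},\qquad I=\ln(1+r).$$

Complexity is counted in arithmetic operations, evaluations of elementary functions and Gaussian random draws.

## III. Sequential Attack Detection Based on a Path-Mixture CUSUM Test

Fix an integer $p\ge1$, and set

$$q=p+6,\quad Q=2q,\quad D=16Q,\quad A=192QD^2,\quad Z=QD+1,\quad B=4M^4,\quad K=c_0p^3 .$$

The absolute constant $c_0$ is fixed in Lemma 4. Define edge weights, and for $\boldsymbol\mu\in\mathcal S$ normalized currents, by

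$$w_e=\Big(\frac{\rho_Lb_e^-}{6K\sigma b_e}\Big)^2,\qquad c_e=\frac{b_e\mu_e}{\rho_Lb_e^-}. \tag{4}$$

Then $\mu_e/(6\sigma)=K\sqrt{w_e}\,c_e$, and every nonzero $c_e$ has $|c_e|\ge1$. If $c$ vanishes on the loops, it is a circulation, because every cycle lies in one block.

Intersections of paths refer to edge sets, and $w(F)=\sum_{e\in F}w_e$. Put $\psi(x)=\cosh x-1$. On $[0,\infty)$ this function is increasing, convex and superadditive, and

$$\psi(x)\ge x^2/2,\qquad \psi(sx)\ge s^2\psi(x)\quad(s\ge1). \tag{5}$$

For finite measures $m,m'$ on paths, define

$$U_m(F)=\sum_Pm(P)\,\psi(w(F\cap P)),\qquad \langle m,m'\rangle=\sum_Pm'(P)\,U_m(P).$$

The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, since $w(P\cap P')$ is an inner product and $\psi$ has nonnegative Taylor coefficients. We write $\|m\|^2=\langle m,m\rangle$. The function $U_m$ is monotone, and superadditive on disjoint edge sets.

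Consider a condition that passes from paths to their subpaths. The *greedy partition* of an oriented path repeatedly removes the longest initial segment satisfying the condition, or a single edge if there is none. Pieces with at least two edges satisfy the condition, and the union of two consecutive pieces violates it.

### A. Cycle Packing

Fix a level $r>0$ and a measure $m$. A path $P$ is *light* if

$$U_m(P)\le \frac r{4Q}\qquad\text{and}\qquad\psi(w(P))\le Br .$$

Subpaths of light paths are light. A *$j$-walk* is a concatenation of at most $j$ light paths that never uses an edge twice in a row. The empty walk is included. Consider the following property.

**(T)** From any vertex to any vertex there is at most one $q$-walk.

Under (T), no loop is light and every $q$-walk has distinct vertices. Moreover, two light paths agree between any two common vertices, so their common edges form one common subpath.

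Property (T) can be tested in polynomial time. From each vertex, extend $q$-walks one edge at a time, checking membership by greedy partition, and stop if a vertex is reached twice. Until then the walks form a tree. A repeated vertex therefore yields a cycle partitioned into at most $Q$ light paths. We call such a partitioned cycle a *broken cycle* $\mathcal C$, and write $m_{\mathcal C}$ for the counting measure on its pieces.

**Algorithm 1: Cycle packing at level $r$.** Put $\eta=1/(4QB)$. Maintain an initially empty list $\mathcal K$ of broken cycles and the measure $m=\eta\sum_{\mathcal C\in\mathcal K}m_{\mathcal C}$. Repeat the first applicable step:

1. If $|\mathcal K|=1/\eta$, return ATTACK.
2. If some $\mathcal C\in\mathcal K$ has $\langle m,m_{\mathcal C}\rangle>r$, delete it.
3. If (T) fails, append the broken cycle found by the test.
4. Return CERTIFICATE.

**Lemma 1.** Algorithm 1 makes at most $4/\eta$ changes to $\mathcal K$, and $\|m\|^2\le r$ throughout. In polynomial time one can find $r$ such that it returns CERTIFICATE at level $r$ and ATTACK at level $2r$.

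*Proof.* The pieces of a broken cycle are disjoint and were light when appended. Hence $\|m_{\mathcal C}\|^2\le QBr=r/(4\eta)$.

Let $\Phi=\|m\|^2-r\eta|\mathcal K|$. Appending changes $\Phi$ by at most $\eta r/2+\eta r/4-\eta r=-\eta r/4$. Deleting changes it by at most $-2\eta r+\eta r/4+\eta r=-3\eta r/4$. Since $\Phi$ starts at 0 and is at least $-r$, the first two claims follow.

If $Br<\min_e\psi(w_e)$, no path is light, and the output is CERTIFICATE. If $r\ge4Q^2\psi(\sum_ew_e)$, every path is always light because $m$ has mass at most $Q$, and the output is ATTACK. Bisect over the integer $i$ in $r=2^i$, keeping one endpoint of each type. This requires no monotonicity. The total cost is polynomial in $M$, $p$, $\log\beta$ and $|\log(\rho_L/\sigma)|$. ∎

From now on, $r$ is this level, and $m$ and lightness refer to the CERTIFICATE run. Thus (T) holds, and $U_m(P)\le r$ for every $P$ in the support of $m$.

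**Lemma 2.** In polynomial time one can construct rooted subtrees of $G$, of total size $O(M^{1+1/p}\log M)$, with the following property. Every light path splits into at most two subpaths, each of which runs from the root of one of these trees to another of its vertices.

*Proof.* Pick a vertex $u$ that has not been removed. Let $X_j$ be the set of vertices reachable from $u$ by concatenating at most $j$ light paths that avoid removed vertices. For some $0\le j<p$ we have $|X_{j+1}|\le n^{1/p}|X_j|$. Record the light edges with both ends in $X_{j+1}$, remove $X_j$, and repeat.

Each recorded graph is a forest. Indeed, cancelling immediate repetitions of edges shows that every $v\in X_{j+1}$ is the end of a $p$-walk from $u$. A light edge at $v$ is either the last edge of this walk or extends it to a $q$-walk. By (T), the $q$-walks from $u$ form a tree.

The forests have at most $n^{1+1/p}$ vertices in total. Each light path lies in the forest recorded when its first vertex is removed.

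Finally, root each component at a centroid, delete the centroid, and recurse on the remaining components. These have at most half the size, so each vertex lies in $O(\log n)$ of the rooted trees from its forest. Every path of the forest lies in one of those trees and passes through its root. ∎

### B. Path-Mixture CUSUM Test

Call the light root paths of these trees *canonical*. For each one, choose one tree in which it occurs, and orient it away from that root. Let $\mathcal P$ consist of the canonical paths and the single edges that are not light. By (T), a light path is determined by its ends, so $|\mathcal P|\le2M^2$.

Partition each path in the support of $m$ greedily under the condition of being light. Superadditivity of $U_m$ gives fewer than $8Q$ pieces. Split the light pieces by Lemma 2, obtaining at most $D$ members of $\mathcal P$. Give each of them the mass of the original path, and call the resulting measure $\alpha$. Its mass is at most $QD$. Superadditivity gives $U_\alpha\le U_m$, and hence

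$$\|\alpha\|^2\le\langle\alpha,m\rangle\le\|m\|^2\le r .$$

For $R\in\mathcal P$ define also

$$\alpha'(R)=\min\Big\{\frac1B,\frac r{\psi(w(R))}\Big\},\qquad\bar\alpha=\alpha+\alpha' .$$

Each atom of $\alpha'$ has norm at most $\sqrt{r/B}$. Thus $\|\alpha'\|\le\sqrt r$, and $\bar\alpha$ has mass at most $Z$ and norm at most $2\sqrt r$.

Summing readings along a path accumulates weak signals, but an attack may change sign along the path. We therefore cut each path at several scales. Let

$$V(F)=\sum_R\alpha(R)\,w(F\cap R)^2\le2U_m(F).$$

This function is also monotone and superadditive. For $R\in\mathcal P$, define the following greedy partitions:

- $\mathcal D_{-1}(R)$ uses the condition $w(S)\le1/(2D)$.
- $\mathcal D_j(R)$ uses the condition $V(S)\le2^{-j}r$, for $0\le j\le\lceil\log_2(16AM)\rceil$.

Note that $\mathcal D_0(R)=\{R\}$.

For an oriented path $S$, let $\boldsymbol\nu_S\in\mathbb R^M$ have entries $\pm\sqrt{w_e}$ on $S$, according to the direction of traversal, and zero elsewhere. Define a symmetric distribution $\Pi$ as follows. With probability $\bar\alpha(R)/(Z(j+3)^2)$, choose the pair $(R,j)$ and output $\sum_{S\in\mathcal D_j(R)}\pm\boldsymbol\nu_S$ with independent fair signs. With the remaining probability $\pi_0\ge0$, output $\mathbf 0$. Set

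$$\begin{aligned}L(\mathbf y)&=\int e^{\boldsymbol\nu^T\mathbf y/2-\|\boldsymbol\nu\|^2/8}\,d\Pi(\boldsymbol\nu)\\&=\pi_0+\sum_{R,j}\frac{\bar\alpha(R)\,e^{-w(R)/8}}{Z(j+3)^2}\prod_{S\in\mathcal D_j(R)}\cosh\frac{\boldsymbol\nu_S^T\mathbf y}2 .\end{aligned} \tag{6}$$

**Algorithm 2: PMCUSUM.** If $\gamma I<1$, stop at time $\lceil\gamma\rceil$. Otherwise set $h=\ln(2+2\gamma I)$ and $\omega^{(0)}=0$, and for $t=1,2,\dots$ do the following.

1. Draw $\mathbf z^{(t)}\sim\mathcal N(\mathbf 0,\mathbf I)$ and form $\mathbf y^{(t)}=\mathbf z^{(t)}+\mathbf P^\perp(\mathbf x^{(t)}/\sigma-\mathbf z^{(t)})$.
2. Update $\omega^{(t)}=\max\{0,\ \omega^{(t-1)}+\ln L(\mathbf y^{(t)})\}$.
3. If $\omega^{(t)}\ge h$, stop and declare an FDIA.

Denote the stopping time by $T_P$. Whatever the states are, the $\mathbf y^{(t)}$ are independent. Their law is $\mathcal N(\mathbf 0,\mathbf I)$ before the attack and $\mathcal N(\boldsymbol\mu^{(t)}/\sigma,\mathbf I)$ afterwards.

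The greedy partition of an initial segment of a path is the restriction of the partition of that path. For each $j$, all products in (6) are therefore obtained in one traversal of the rooted trees. The traversal carries the product over completed pieces and the sum over the current piece. Apart from applying $\mathbf P^\perp$ once, which the RGCUSUM also requires, a sample costs $O(M^{1+1/p}\log^2(pM))$ operations.

## IV. Performance Analysis of the Path-Mixture CUSUM Test

For a finitely supported distribution $\Pi$, let

$$\mathcal E=\iint e^{\boldsymbol\nu^T\boldsymbol\nu'}\,d\Pi\,d\Pi,\qquad\mathcal G(\mathbf u)=\int e^{\mathbf u^T\boldsymbol\nu}\,d\Pi .$$

We call $\Pi$ *$r$-separating* if $\mathcal E\le1+r$ and $\mathcal G(\boldsymbol\mu/(6\sigma))\ge1+r$ for all $\boldsymbol\mu\in\mathcal S$. The first lemma shows that these two quantities control the increments of the test.

**Lemma 3.** Let $L$ be given by the integral in (6), and let $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$. For every $\mathbf u$,

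$$\mathbb E\{1/L(\mathbf u+\mathbf z)\}\le\mathcal E/\mathcal G(\mathbf u/6)^3 .$$

*Proof.* Let $\mathsf Tg(\mathbf z)=\mathbb E\{g(\mathbf z/2+\sqrt3\,\mathbf z'/2)\}$, where the expectation is over an independent standard Gaussian $\mathbf z'$. Borell's inequality [10], with exponents $1/2$ and $-1$ and correlation $1/2$, states that $\mathbb E\{1/\mathsf Tg(\mathbf z)\}\le(\mathbb E\sqrt{g(\mathbf z)})^{-2}$ for every positive $g$.

Put $g_s(\mathbf z)=\int e^{s\mathbf u^T\boldsymbol\nu+\boldsymbol\nu^T\mathbf z-\|\boldsymbol\nu\|^2/2}\,d\Pi$. Then

$$L(\mathbf u+\mathbf z)=\mathsf Tg_{1/2}(\mathbf z),\qquad \mathbb Eg_s=\mathcal G(s\mathbf u),\qquad \mathbb Eg_0^2=\mathcal E .$$

Hölder's inequality for $\Pi$ gives $g_{1/6}\le g_{1/2}^{1/3}g_0^{2/3}$. A second application gives $\mathcal G(\mathbf u/6)^3\le(\mathbb E\sqrt{g_{1/2}})^2\,\mathcal E$. Combining this with Borell's inequality proves the lemma. ∎

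The packing procedure examined only cycles and ignored signs. The next lemma shows that its output nevertheless separates every attack in (2).

**Lemma 4.** If $c_0$ is a sufficiently large absolute constant, the distribution $\Pi$ of Section III-B is $r$-separating.

*Proof.* Vectors generated from $R$ and $R'$ satisfy $|\boldsymbol\nu^T\boldsymbol\nu'|\le w(R\cap R')$. By symmetry of $\Pi$ and the bound $\sum_{j\ge-1}(j+3)^{-2}<1$, we get $\mathcal E-1\le\|\bar\alpha\|^2/Z^2\le r$.

Fix $\boldsymbol\mu\in\mathcal S$, with currents $c$ and support $F$. For an oriented path $S$, write $c(S)=\sum_{e\in S}\pm w_ec_e$, with the signs of $\boldsymbol\nu_S$. Define

$$\Psi(s)=\sum_{R,j}\frac{\bar\alpha(R)}{(j+3)^2}\Big[\prod_{S\in\mathcal D_j(R)}\cosh(s\,c(S))-1\Big].$$

Then $\mathcal G(\boldsymbol\mu/(6\sigma))=1+\Psi(K)/Z$, so we must prove $\Psi(K)\ge Zr$. Each bracket is an average of values of $\psi$. Hence all terms are nonnegative, and $\Psi(ts)\ge t^2\Psi(s)$ for $t\ge1$.

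Call a path in $F$ *directed* if it can be traversed in the direction of the current on every edge. Such a path has $|c(S)|\ge w(S)$. We distinguish four cases.

*Case 1: some edge $e\in F$ is not light.* If $\psi(w_e)>Br$, then $\alpha'(e)\psi(w_e)=r$. Otherwise $U_m(e)>r/(4Q)$. In the construction of $\alpha$, this edge forms a piece by itself in every path containing it, so $\alpha(e)\psi(w_e)=U_m(e)$. In either event, the term with $R=e$ and $j=0$ gives $\Psi(1)\ge r/(36Q)$.

Assume from now on that all edges of $F$ are light. Then $F$ contains no loop, so $c$ is a circulation. Call a directed path *critical* if it is not light but is a concatenation of two light paths.

Any edge of $F$, traversed in either direction, is the first edge of a critical path. To see this, continue always with the current or always against it, which is possible by conservation. Stop as soon as the walk ceases to be a light path. The result is a 2-walk, and hence a path by (T).

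*Case 2: some critical path $W$ has $\psi(w(W))>Br$.* By Lemma 2, $W$ consists of at most four canonical paths. One of them, $R$, has $w(R)\ge w(W)/4$ and $\alpha'(R)=1/B$. Hence $\Psi(4)\ge r/9$.

Otherwise, every critical path $W$ has $U_m(W)>r/(4Q)$. Its intersection with a path in the support of $m$ splits into at most $2D$ sets $P\cap R$. Here $P$ is one of the two light parts of $W$, and $R$ is one of the pieces defining $\alpha$. Thus every critical path contains a directed light path $P$ with

$$\sum_R\alpha(R)\,\psi\big(2D\,w(P\cap R)\big)\ge\frac r{8Q}. \tag{7}$$

Every $R\in\mathcal P$ that meets $P$ is light, so $P\cap R$ is a common subpath.

*Case 3: for some directed light $P$, the terms of (7) with $2D\,w(P\cap R)\ge5$ sum to at least $r/(16Q)$.* Take such an $R$, and put $X=P\cap R$ and $\tau=1/(2D)$.

At most two pieces of $\mathcal D_{-1}(R)$ meet $X$ without lying in it, and each has weight at most $\tau$. Pair off consecutively the pieces lying in $X$. Each pair has weight more than $\tau$. Therefore the pieces in $X$ of weight at least $\tau/2$ have total weight at least

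$$\tfrac12\big(w(X)-\tfrac52\tau\big)\ge\tfrac14w(X).$$

Since $\cosh x\ge e^{x/2}$ for $x\ge4$,

$$\prod_{S\in\mathcal D_{-1}(R)}\cosh(16D\,c(S))\ge e^{2Dw(X)}\ge1+\psi(2Dw(X)).$$

Summing over these $R$ gives $\Psi(16D)\ge r/(64Q)$.

*Case 4: none of the above holds.* Call a directed light path *charged* if $V(P)\ge r/A$. Since $\psi(x)\le3x^2$ on $[0,5]$, inequality (7) shows that every critical path contains a charged path. Let $k$ be the largest number of pairwise edge-disjoint charged paths, so that $1\le k\le M$.

Fix a charged path $P$. Call a vertex $v$ of $P$ an *exit* if some light path $R_v$ starts at $v$, has no edge in $P$, and has its last edge in $F$.

We claim that $P$ has at most $k$ exits. For each exit $v$, let $W_v$ be a critical path that starts with the last edge of $R_v$, traversed in the same direction. For two distinct exits $v,v'$, follow $W_v$ and $R_v$ backwards, then $P$ from $v$ to $v'$, and then $R_{v'}$ and $W_{v'}$. The edge shared by each $R_v$ and $W_v$ is used only once. This is a 7-walk, so it is a path by (T). Hence the paths $W_v$ are pairwise edge-disjoint. Each contains a charged path, which proves the claim.

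Let $\lambda=\lceil\log_2(16Ak)\rceil$. Call a piece $S\in\mathcal D_j(R)$, with $0\le j\le\lambda$, *good for $P$* if $\emptyset\ne S\cap F\subseteq P$. A good piece has no cancellation:

$$|c(S)|\ge w(S\cap P). \tag{8}$$

Let $R$ meet $P$, and put $X=P\cap R$. Call a piece of $R$ *partial* if it meets $X$ without lying in it. Each level has at most two partial pieces.

A partial piece of level $j$ has at least two edges, so it satisfies $V(S)\le2^{-j}r$. By superadditivity, it contains at most three pieces of level $j+1$, and therefore meets at most five. Descending from level 0, we cover $X$ by at most $10\lambda$ pieces lying in $X$ and at most two partial pieces of level $\lambda$.

Call a partial piece of level $\lambda$ *bad* if it is not good. The cover has at most $12\lambda$ good pieces and at most two bad ones. By Cauchy–Schwarz and (8),

$$w(P\cap R)^2\le24\lambda\sum_{j=0}^{\lambda}\ \sum_{\substack{S\in\mathcal D_j(R)\\ \text{good for }P}}c(S)^2+4\sum_{S\text{ bad}}w(S\cap P)^2 . \tag{9}$$

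A bad piece $S$ contains an edge of $F$ outside $P$, so one end of $S\cap P$ is an exit. It also satisfies $V(S\cap P)\le2^{-\lambda}r$. For each exit and each of the two directions along $P$, let $Y$ be the longest subpath of $P$ starting there with $V(Y)\le2^{-\lambda}r$. There are at most $2k$ such subpaths, and for each bad $S$ one of them contains $S\cap P$. Hence

$$\sum_R\alpha(R)\sum_{S\text{ bad}}w(S\cap P)^2\le\sum_YV(Y)\le2k\,2^{-\lambda}r\le\frac r{8A}.$$

Multiply (9) by $\alpha(R)$, sum over $R$, and use $V(P)\ge r/A$. This yields

$$\sum_R\alpha(R)\sum_{j=0}^{\lambda}\ \sum_{\substack{S\in\mathcal D_j(R)\\ \text{good for }P}}c(S)^2\ge\frac r{48A\lambda}.$$

Now add these inequalities over $k$ edge-disjoint charged paths. A piece is good for at most one of them. Since $\prod\cosh x_i-1\ge\frac12\sum x_i^2$,

$$\Psi(1)\ge\frac{kr}{96A\lambda(\lambda+3)^2}.$$

Here $\lambda(\lambda+3)^2\le(\log_2(256Ak))^3=O((Ak)^{1/3})$ and $A=O(p^3)$. Thus $\Psi(1)\ge r/(C_1p^4)$ for an absolute constant $C_1$.

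In all four cases, quadratic scaling gives $\Psi(c_0p^3)\ge c_0^2p^2r/C_2$ for large $c_0$, with $C_2$ absolute. Since $Z=O(p^2)$, this is at least $Zr$ once $c_0$ is large enough. None of these constants depends on the weights, so the use of $K$ in (4) is not circular. ∎

Case 4 explains why no factor $\log M$ appears. An attack that forces the detector down to level $\lambda$ must contain exponentially many charged paths in $\lambda$. Their number outweighs the small prior weight of that level.

### A. Guarantee on the Expected False Alarm Period

**Theorem 1.** If $\Pi$ is $r$-separating, then $\mathbb E_\infty\{T_P\}\ge\gamma$.

*Proof.* The case $\gamma I<1$ is immediate. Otherwise we use a classical run length argument (cf. [17]).

Without attack, $\mathbb E_\infty\{L\}=1$. Jensen's inequality and Lemma 3 with $\mathbf u=\mathbf 0$ give $-\mathbb E_\infty\{\ln L\}\le I$. Let $g(x)=e^x-1-x$. Since $g(\max\{x,0\})\le g(x)$,

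$$\mathbb E_\infty\{g(\omega^{(t)})\mid\mathcal F_{t-1}\}\le g(\omega^{(t-1)})+I .$$

If $\mathbb E_\infty\{T_P\}$ is finite, optional stopping and Fatou's lemma give $g(h)\le I\,\mathbb E_\infty\{T_P\}$. Finally, $g(h)\ge e^h/2-1=\gamma I$. ∎

### B. Upper Bound on the Detection Delay

**Theorem 2.** If $\Pi$ is $r$-separating, then $J_\sigma(T_P)\le2\mathcal J_r(\gamma)$.

*Proof.* If $\gamma I<1$, the delay is at most $1+\gamma$, while $\mathcal J_r(\gamma)\ge1+\gamma\ln2$.

Let $\gamma I\ge1$. By Lemma 3, $\mathbb E_{t_a}\{1/L(\mathbf y^{(t)})\mid\mathcal F_{t-1}\}\le e^{-2I}$ for all $t\ge t_a$. If $T_P\ge t_a+i$, the first $i$ increments after the attack sum to less than $h$. By Markov's inequality, this event has probability at most $e^{h-2iI}$ given $\mathcal F_{t_a-1}$. Therefore

$$J_\sigma(T_P)\le\sum_{i\ge0}\min\{1,e^{h-2iI}\}\le1+\frac{h+1}{2I}.$$

Since $\gamma I\ge1$, we have $h+1\le4\ln(1+\gamma I)$. ∎

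No overshoot is neglected here. The proof also covers an adversary who chooses $\boldsymbol\mu^{(t)}$ after seeing all earlier observations.

### C. Matching Lower Bound

**Lemma 5.** Let $s>0$, and let $\pi$ be a distribution on the cycles of $G$ such that

$$\sum_{C,C'}\pi(C)\pi(C')\,\psi\big(w(C\cap C')/s\big)\le r/2 . \tag{10}$$

Then $J^*_{\sigma'}(\gamma)\ge\mathcal J_r(\gamma)/11$ for every $\sigma'\ge6K\kappa\sqrt s\,\sigma$.

*Proof.* Consider the attack $\pm\boldsymbol\mu_C$, with $C\sim\pi$ and a fair sign, and take all states equal to zero. At noise level $\sigma'$, its one-sample likelihood ratio has second moment

$$1+\sum_{C,C'}\pi(C)\pi(C')\,\psi(\boldsymbol\mu_C^T\boldsymbol\mu_{C'}/\sigma'^2). \tag{11}$$

For two cycles that are not loops, (4) gives $|\boldsymbol\mu_C^T\boldsymbol\mu_{C'}|/\sigma'^2\le w(C\cap C')/s$.

For a loop $C$, the sum of $|\boldsymbol\mu_C^T\boldsymbol\mu_{C'}|/\sigma'^2$ over all loops $C'$ is at most $(1+2\Delta)\rho_L^2/\sigma'^2\le w(C)/s$. Using $2\pi(C)\pi(C')\le\pi(C)^2+\pi(C')^2$ and superadditivity, pairs of loops contribute at most $\sum_{\text{loops}}\pi(C)^2\psi(w(C)/s)$.

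These two contributions total at most $r/2$ by (10). The kernel in (11) is positive semidefinite, so the mixed pairs at most double this total. Hence (11) is at most $e^I$.

Let $T$ satisfy the false alarm constraint and have finite delay $J$. Then $J\ge1$. Put $N=\lfloor2J\rfloor$. On $\{T\ge t_a\}$, Markov's inequality shows that every attack gives $T<t_a+N$ with conditional probability at least $1/2$.

Average this over $N$ independent attacks drawn as above, change measure, and apply Cauchy–Schwarz. We obtain

$$\mathbb P_\infty(T<t_a+N\mid\mathcal F_{t_a-1})\ge\tfrac14e^{-NI}\qquad\text{on }\{T\ge t_a\}.$$

This holds for every $t_a$, so $\gamma\le\mathbb E_\infty\{T\}\le4Ne^{NI}$. Consequently $1+\gamma I\le(1+4NI)e^{NI}\le e^{5NI}$, and $\mathcal J_r(\gamma)\le1+5N\le11J$. ∎

We can now state the main result.

**Theorem 3.** There is an absolute constant $C$ with the following property. Consider any network satisfying Assumptions 1 and 2, any $\sigma,\rho_L>0$, and any integer $p\ge1$.

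The PMCUSUM statistic and the level $r$ can be constructed in time polynomial in $M$, $p$, $\log\beta$ and $|\log(\rho_L/\sigma)|$. Each sample requires one application of $\mathbf P^\perp$ and $O(M^{1+1/p}\log^2(pM))$ further operations. For every $\gamma\ge1$,

$$\mathbb E_\infty\{T_P\}\ge\gamma\qquad\text{and}\qquad J_\sigma(T_P)\le2\mathcal J_r(\gamma)\le22\,J^*_{Cp^4\kappa\sigma}(\gamma).$$

*Proof.* The complexity was established in Section III. Lemma 4 and Theorems 1 and 2 give the false alarm bound and the first delay inequality.

For the second, let $\pi$ be uniform on the list returned by the ATTACK run at level $2r$. Let $m_1$ be the measure of that run, so that $\|m_1\|^2\le2r$. The intersection of two broken cycles splits into at most $Q^2$ intersections of pieces. By (5), their underlying cycles satisfy

$$\psi\big(w(C\cap C')/(2Q^2)\big)\le\tfrac14\langle m_{\mathcal C},m_{\mathcal C'}\rangle .$$

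Averaging gives (10) with $s=2Q^2$. Since $6K\sqrt s=O(p^4)$, Lemma 5 completes the proof. ∎

Thus Algorithm 1 solves both sides of the problem. It produces the detector, together with an attack on $O(pM^4)$ cycles that certifies its near-optimality.

## V. Explicit Results for Planar Networks

When $G$ is planar, the packing step can be avoided. In this section, take $K=1$ in (4). Theorems 1 and 2 and Lemma 5 remain valid for this choice.

A *thread* is a maximal chain of edges whose interior vertices have degree two. It may be closed, and a component that is a cycle counts as one thread. Repeatedly delete all bridges and then remove a thread of largest weight, until no edge remains. Each removal lowers the cycle rank by one. Let $R_1,\dots,R_d$ be the removed threads, and put

$$W_j=w(R_j),\qquad r=\Big(\sum_{j=1}^d\frac1{\cosh W_j-1}\Big)^{-1}. \tag{12}$$

Let $\Pi$ output $\pm\boldsymbol\nu_{R_j}$, with a fair sign, with probability $r/\psi(W_j)$. The threads are disjoint, so $L$ costs $O(M)$ operations.

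**Theorem 4.** Let $G$ be planar, and let Assumptions 1 and 2 hold. With this $\Pi$, Algorithm 2 satisfies, for every $\gamma\ge1$,

$$\mathbb E_\infty\{T_P\}\ge\gamma\qquad\text{and}\qquad J_\sigma(T_P)\le2\mathcal J_r(\gamma)\le22\,J^*_{66\kappa\sigma}(\gamma).$$

*Proof.* Disjointness gives $\mathcal E=1+r$.

We next show that every attack has $|c(R_j)|\ge W_j$ for some $j$. If it is nonzero on a loop, that loop is such a thread. Otherwise $c$ is a circulation, and we take the first removed thread that meets its support. Bridges carry no circulation, so the whole support is still present at that time. The current is therefore constant and nonzero along this thread. Hence $\Pi$ is $r$-separating, and Theorems 1 and 2 apply.

For the converse, let $n_i$ be the number of $j$ with $2^{i-1}<W_j\le2^i$. If $n_i>0$, consider the graph just before the first such thread is removed. Its cycle rank $d_i$ is at least $n_i$, and all its threads have weight at most $2^i$.

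Suppressing vertices of degree two shows that this graph has at most $3d_i$ threads. A plane embedding has $d_i+1$ faces, and each thread borders two of them. So at least $n_i/2$ faces are bounded by at most 12 threads. Choose a cycle in the boundary of each. This gives a list $\mathcal L_i$ of at least $n_i/2$ cycles, each of weight at most $12\cdot2^i$, using each edge at most twice.

Give each member of $\mathcal L_i$ the mass $a_i=1/\psi(2^{i-1})$. The total mass $a$ is at least $1/(2r)$. For $C\in\mathcal L_i$ and any $i'$, convexity gives

$$\sum_{C'\in\mathcal L_{i'}}\psi\big(w(C\cap C')/24\big)\le2\psi\big(w(C)/24\big)\le2/a_i .$$

By (5), $\sum_{i'\ge i}a_{i'}\le4a_i/3$. Let $\pi$ be the normalized measure. Counting each pair from its smaller index,

$$\sum_{C,C'}\pi(C)\pi(C')\,\psi\big(w(C\cap C')/24\big)\le\frac2{a^2}\sum_i|\mathcal L_i|\,a_i\cdot\frac{4a_i}3\cdot\frac2{a_i}=\frac{16}{3a}\le\frac{32r}3 .$$

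By (5), condition (10) holds with $s=120$. Since $6\sqrt{120}<66$, Lemma 5 finishes the proof. ∎

Formula (12) identifies what limits detection in a planar grid. The delay is governed by the number of lightly weighted threads, each discounted exponentially in its weight.

## VI. Conclusions

For power networks of any topology satisfying Assumptions 1 and 2, the exponential search over attacked meters is unnecessary. A recursive test of almost linear complexity attains the minimax delay against arbitrarily time-varying FDIAs, up to constant factors in delay and attack amplitude. The constants are uniform in the size of the network, the signal-to-noise ratio and the false alarm period. For planar networks, the complexity is linear and the delay is given by (12).

The constants and the preprocessing time have not been optimized, and we report no numerical experiments. We do not know whether the dependence on $\kappa$ can be removed, or whether the result extends to injection meters with unmetered incident lines.
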